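# Refresh or Transport: The Minimax Error of Gradient Tracking at a Matched Gradient Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum, MVR, MARS and VENUS differ in how they divide gradient evaluations between fresh samples and same-sample differences. We determine the best division and the best estimator. The benchmark is the time-averaged squared error of the gradient estimate along a prescribed path with steps of length at most $\eta$. We take the worst case over dimensions and over problems with smoothness $L$, variance $\sigma^2$ and similarity constant $\delta$, and queries are made at visited iterates.

We first consider *two-point* estimators, which evaluate each sample at one or two iterates in the step in which it is drawn and are otherwise arbitrary. For $\delta\eta<\sqrt2\sigma$ we give their minimax error by an explicit formula, exact up to three evaluations per step. In the small-step limit the formula has a phase transition: sharing samples helps if and only if the target error is below $(\frac15+\frac6{\pi^2})\sigma^2L^2/\delta^2$. Whenever sharing helps, the optimal design also uses independent refresh samples.

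We then allow arbitrary sample reuse. With no bound on $L$ we obtain the minimax error exactly, and MVR attains it up to a factor $1+\delta\eta/\sigma$. The lower bounds concern gradient tracking, not the complexity of finding stationary points.

## 1 Introduction

Stochastic methods for minimizing $f(x)=\mathbb E f_\xi(x)$ maintain an estimate $m_t$ of $\nabla f(x_t)$. When the step is given by a linear minimization oracle (LMO) of radius $\eta$, their analysis starts from

$$\eta\|\nabla f(x_t)\|_*\le f(x_t)-f(x_{t+1})+2\eta\|m_t-\nabla f(x_t)\|_*+\tfrac12L\eta^2 .$$

The estimator enters only through its tracking error, which gradient evaluations can reduce in two ways.

**Refresh** averages in a gradient on a fresh sample. Momentum uses nothing else, and neither do the cached variants of MARS, which subtract a stored gradient from another sample.

**Transport** evaluates one sample at two iterates and uses the difference to carry old information forward. It underlies SVRG (Johnson & Zhang, 2013), SPIDER (Fang et al., 2018) and MVR (Cutkosky & Orabona, 2019). MARS scales this correction down (Yuan et al., 2025; Shulgin et al., 2026), and Chayti & Jaggi (2026) randomize its queries. Hybrid estimators (Tran-Dinh et al., 2022) and VENUS (Anonymous, 2027) add an independent refresh batch.

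Anonymous (2027) compares these choices at a matched gradient budget. In those experiments VENUS beats MARS at the smallest batch size and loses at the largest, and cached variants beat both wherever they were tested. The accompanying theory compares upper bounds. The known lower bounds (Arjevani et al., 2023) hold up to constants, so they cannot separate designs whose costs differ by a factor of two. Deciding which design is best requires the minimax error itself.

Several of our tools come from older literatures. Jessen (1942) and Patterson (1950) studied repeated surveys with partial replacement of units, using linear unbiased estimators under a known correlation. The value in Theorem 3(b) is Patterson's, and we show that it is minimax over all reuse patterns and all estimators. Explicit causal filtering errors and least favourable spectra go back to Yovits & Jackson (1955) and Snyders (1972); for linear filters without transport, our formula is a discrete version of the former. We pass from linear to arbitrary estimators through high-dimensional Gaussian priors, following Pinsker (1980).

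### 1.1 Contributions

(i) We compute the minimax tracking error of two-point estimators (Theorem 1). One refresh batch and one transport batch on consecutive iterates suffice. Snapshots, periodic restarts, data-dependent schedules and nonlinear aggregation bring no further gain. The lower bound rests on a noise process, built from the optimal filter, that makes every other pair of iterates no more informative.

(ii) We optimize the split of the budget in the small-step limit (Theorem 2). The optimum uses no transport below an explicit budget. It is strictly decoupled above that budget and becomes coupled only in the large-budget limit.

(iii) We bound the value of arbitrary reuse (Theorem 3). For a Cauchy-kernel noise, each evaluation carries the same information about a suitable drift, however the samples are shared.

## 2 Gradient tracking at a matched budget

**Assumptions.** From now on norms are Euclidean. Write $z_\xi(x)=\nabla f_\xi(x)-\nabla f(x)$. A problem is *admissible* if $\mathbb Ez_\xi(x)=0$ and, for all $x,y$,

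$$\mathbb E\|z_\xi(x)\|^2\le\sigma^2,\qquad \mathbb E\|z_\xi(x)-z_\xi(y)\|^2\le\delta^2\|x-y\|^2,\qquad\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|. \tag{1}$$

The upper bounds remain valid if $\|x-y\|$ and the step length are measured in any other norm, such as the LMO norm.

**Estimators.** A path $x_0,\dots,x_N$ with steps of length at most $\eta$ is fixed independently of the samples. At step $t=1,\dots,N$, an estimator evaluates sample gradients at points among $x_0,\dots,x_t$ and outputs $m_t$. Its choices and outputs may be arbitrary measurable functions of its observations and private randomness. It has *budget $B$* if its expected number of evaluations is at most $BN$ on every problem, admissible or not.

An estimator is *two-point* if each sample is evaluated only in the step in which it is drawn, at one or two iterates. Stored gradients may be reused freely. This class contains the streaming forms of the methods named above, and PAGE (Li et al., 2021).

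**Risk.** Define

$$\mathfrak M(B)=\limsup_{N\to\infty}\ \sup_{d}\ \inf_{\text{estimator}}\ \sup_{\text{problem, path}}\ \frac1N\sum_{t=1}^N\mathbb E\|m_t-\nabla f(x_t)\|^2 ,$$

where $d$ is the dimension and the estimator has budget $B$. Let $\mathfrak M_2(B)$ be the same quantity over two-point estimators. We use the dimensionless parameters

$$s=\frac{\delta\eta}{\sigma},\qquad D=\frac{L\eta}{\sigma},\qquad r=1-\frac{s^2}2,\qquad \Lambda=\frac{BD^2}{s^3}=\frac{B\sigma L^2}{\eta\,\delta^3},$$

and assume $0<s^2<2$ throughout. Thus $r\in(0,1)$ is the smallest admissible correlation between noises of full variance at consecutive iterates.

## 3 One refresh batch and one transport batch are optimal

### 3.1 Algorithm construction

A *design* is a pair $n=(n_1,n_2)\ge0$ with $n_1+2n_2=B$. At each step it evaluates $n_1$ fresh samples at $x_t$, and $n_2$ further fresh samples at both $x_t$ and $x_{t-1}$. Cached methods have $n_2=0$, MARS has $n_1=0$, and VENUS has $n_1=n_2$.

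We identify real sequences $(h_u)_{u\ge0}\in\ell^2$ with power series $\sum_uh_uw^u$. The symbol $\int$ denotes the average over $|w|=1$. Put $\nu=n_2/(1-r^2)$, and define $J_0>0$ and $q\in[0,1)$ by

$$J(w):=n_1+n_2+\nu|r-w|^2=J_0|1-qw|^2\qquad(|w|=1).$$

Let $\lambda>0$ be the unique solution of

$$\int\frac{(\lambda-|1-w|^2)_+}{J}=D^2 .$$

Let $F$ be the outer function with $F(0)>0$ and $|F|^2=\max\{1,\lambda/|1-w|^2\}$ on the circle. Define $\Phi$ and $R(n)$ by

$$\Phi=F(q)^2=\exp\int\frac{1-q^2}{|1-qw|^2}\log^+\frac{\lambda}{|1-w|^2},\qquad \frac1{R(n)}=J_0-\nu+\frac{J_0(1-q^2)}{\Phi-1}. \tag{2}$$

Let $U$ be the shift $(Uh)_u=h_{u+1}$, and let $\mathcal I=(n_1+n_2)\,\mathrm{Id}+\nu(r-U)^*(r-U)$. The filter is given by

$$e(w)=\frac{R(n)J_0(1-q^2)}{\Phi-1}\,\frac{F(q)}{F(w)},\qquad h=\mathcal I^{-1}(1-e),\qquad a=\nu(h-rUh),\qquad b=\nu(rh-Uh). \tag{3}$$

Let $g^\xi_t$ and $g^\zeta_t$ be the average gradients of the two batches at step $t$, with batch sizes rounded up. Fix one gradient $g$ evaluated at $x_1$ in the first step. The estimator is

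$$m_T=g+\sum_{t=1}^{T}\Big[n_1h_{T-t}\big(g^\xi_t(x_t)-g\big)+a_{T-t}\big(g^\zeta_t(x_t)-g\big)-b_{T-t}\big(g^\zeta_t(x_{t-1})-g\big)\Big]. \tag{4}$$

It samples as VENUS does, but the ratio of batch sizes is free and the weights need not be geometric.

### 3.2 Minimax analysis

**Theorem 1 (Two-point estimators).** *Let $0<s^2<2$ and $0<L<\infty$, and let $R^*(B)$ be the minimum of $R(n)$ over designs of budget $B$.*

*(a) $\mathfrak M_2(B)\ge\sigma^2R^*(B)$.*

*(b) At a minimizing design, the estimator (4) has limiting risk at most $\sigma^2R^*(B)$. Consequently, for $B>3$,*

$$\sigma^2R^*(B)\le\mathfrak M_2(B)\le\sigma^2R^*(B-3)\le\tfrac{B}{B-3}\,\sigma^2R^*(B).$$

*If the path depends on earlier samples, as in an optimizer, the limiting risk of (4) is at most $2\sigma^2R^*(B)$.*

*(c) For any integer design $n$, the minimax risk of estimators that follow $n$ at every step lies between $\sigma^2R(n)$ and $(1+s^2)\sigma^2R(n)$.*

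The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 4 The budget decides whether to share samples

Let $\varphi=2n_2/B\in[0,1]$ be the share of the budget spent on pairs. Define

$$m(x)=(1+x^2)\arctan x-x,\qquad y(x)=\frac2\pi\int_0^x\frac{\arctan t}{t}\,dt,\qquad\theta(x)=\frac{2m(x)}{\pi x^2\sinh 2y(x)} .$$

Set $\mathcal R(\Lambda,0)=(12\Lambda/\pi^2)^{1/3}$. For $\varphi>0$, set

$$\mathcal R(\Lambda,\varphi)=\frac{2\tanh y(x)}{\sqrt{\varphi(2-\varphi)}},\qquad\text{where $x$ solves}\quad m(x)=\frac{\pi\Lambda\varphi^{3/2}}{2\sqrt{2-\varphi}}. \tag{5}$$

**Theorem 2 (Phase transition).** *As $s\to0$ with $\Lambda$ fixed, uniformly in $\varphi$,*

$$\sigma^2R(n)=(1+o(1))\,\frac{\sigma\delta\eta}{B}\,\mathcal R(\Lambda,\varphi).$$

*The function $\mathcal R(\Lambda,\cdot)$ is convex and has a unique minimizer $\varphi^*$.*

*(a) $\varphi^*=0$ if and only if*

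$$\Lambda\le\Lambda_c:=\frac2{3\pi}\Big(\frac1{15}+\frac2{\pi^2}\Big)^{-3/2}\approx1.518 .$$

*Equivalently, the optimal error $\sigma\delta\eta\,\mathcal R(\Lambda,\varphi^*)/B$ is at least $(\frac15+\frac6{\pi^2})\sigma^2L^2/\delta^2$.*

*(b) If $\Lambda>\Lambda_c$, then $0<\varphi^*<1$, and $\varphi^*$ solves $\theta(x)=(1-\varphi)/(3-\varphi)$.*

*(c) As $\Lambda\to\infty$, $\varphi^*\to1$ and $\mathcal R(\Lambda,\varphi^*)\to2$.*

The proof is in Appendix C. By Theorem 1, these statements describe the minimax risk when $B$ is large enough for rounding to be negligible.

**Comparison with MARS and VENUS.** Formula (5) gives the following limits for the three sampling designs, each with its best filter.

| Design | $\varphi$ | $\mathcal R/(12\Lambda/\pi^2)^{1/3}$ as $\Lambda\to0$ | $\mathcal R$ as $\Lambda\to\infty$ |
|---|---|---|---|
| cached | $0$ | $1$ | $\infty$ |
| VENUS | $2/3$ | $(3/2)^{2/3}$ | $3/\sqrt2$ |
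| MARS | $1$ | $2^{2/3}$ | $2$ |

By convexity, the ranking for every $\Lambda\le\Lambda_c$ is cached first, VENUS second and MARS third. It is reversed for large $\Lambda$. The small-budget ranking agrees with the smallest-batch experiments of Anonymous (2027), although we have not measured $\Lambda$ in those runs.

To reach a given error, the VENUS design needs $3/4$ of the MARS budget as $\Lambda\to0$, and $3/(2\sqrt2)$ of it as $\Lambda\to\infty$. The two multipliers in that paper's LMO upper bound are therefore the true ratios for tracking. Its Euclidean comparison also gives $3/4$ in the variance-reduction regime, and this ratio has no counterpart here. That comparison bounds the refresh–transport covariance separately at each step, whereas the covariance telescopes over time up to a lower-order term; see (11).

## 5 Reusing samples cannot improve the constant of MVR at large budgets

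We now let each sample be evaluated any number of times, at any steps. Let $\kappa\in(0,1)$ solve $2\kappa/(1+\kappa^2)=r$.

**Theorem 3 (Arbitrary reuse).** *Let $0<s^2<2$.*

*(a) For every $B,L>0$,*

$$\mathfrak M(B)\ge\sigma^2\Big[\frac{B}{1-\kappa^2}+(1+\kappa^2)\frac{\delta^2}{L^2}\Big]^{-1}.$$

*(b) If $L$ is unrestricted and $B$ is an even integer, then $\mathfrak M(B)=\sigma^2(1-\kappa^2)/B$.*

*(c) For even $B$, MVR with batch size $B/2$ and refresh weight $1-\kappa$ has limiting risk at most $2\sigma^2\sqrt{1-r^2}/B\le2\sigma\delta\eta/B$, even on paths that depend on earlier samples. This is within a factor $(1+s)(1+4/\Lambda)$ of $\mathfrak M(B)$.*

The proof is in Appendix D.

## A The optimal filter

In all appendices we rescale $f_\xi$ so that $\sigma=1$.

### A.1 A filtering identity

For $h\in\ell^2$ put

$$P=\|h\|^2,\qquad G=2P-h_0^2,\qquad A_1=2\langle h,Uh\rangle,\qquad Q=\frac{G-rA_1}{2(1-r^2)} .$$

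The definition of $J_0$ and $q$ gives $J_0q=\nu r$ and $J_0(1+q^2)=n_1+n_2+\nu(1+r^2)$. Expanding squares, we obtain

$$\langle h,\mathcal Ih\rangle=n_1P+2n_2Q=J_0\|(1-qU)h\|^2+(J_0q^2-\nu)h_0^2. \tag{6}$$

Let $\mathcal S$ be the convex set of bounded functions $S\ge0$ on the circle with $S(\bar w)=S(w)$ and $\int S|1-w|^2\le D^2$. Let $T_S$ be the Toeplitz operator with $\langle y,T_Sy\rangle=\int S|y|^2$. Define

$$v(S,n)=\min_{e\in\ell^2}\Big\{\int S|e|^2+\langle1-e,\mathcal I^{-1}(1-e)\rangle\Big\}.$$

**Lemma 1.** *Let $S\in\mathcal S$, let $F_S$ be the outer function with $F_S(0)>0$ and $|F_S|^2=1+SJ$, and put $\Phi_S=F_S(q)^2$. Then, with $v=0$ if $S=0$,*

$$\frac1{v(S,n)}=J_0-\nu+\frac{J_0(1-q^2)}{\Phi_S-1}, \tag{7}$$

$$v(S,n)=\max_{y\in\ell^2}\big\{2h_0-\langle y,h\rangle-\langle h,\mathcal Ih\rangle\big\},\qquad h=T_Sy. \tag{8}$$

*Proof.* Put $V=1/(J_0(1-q^2))$, so that $1/J$ is $V$ times the Poisson kernel at $q$. The adjoint of $1-qU$ is multiplication by $1-qw$. Hence $\mathcal I_0=J_0(1-qU)^*(1-qU)$ satisfies

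$$\langle k,\mathcal I_0^{-1}k\rangle=\int|k|^2/J,\qquad\langle k,\mathcal I_0^{-1}1\rangle=Vk(q).$$

By (6), $\mathcal I$ is a rank-one perturbation of $\mathcal I_0$. Since $\mathcal I$ is positive definite, $1/V+J_0q^2-\nu=J_0-\nu$ is positive. The Sherman–Morrison formula gives

$$\langle k,\mathcal I^{-1}k\rangle=\int\frac{|k|^2}J-Vk(q)^2+\frac{k(q)^2}{J_0-\nu}.$$

With $k=1-e$ and $c=e(q)$, this becomes

$$\int S|e|^2+\langle k,\mathcal I^{-1}k\rangle=\int\frac{|eF_S|^2}{J}-Vc^2+\frac{(1-c)^2}{J_0-\nu}. \tag{9}$$

By the Poisson formula and Jensen's inequality, $\int|eF_S|^2/J\ge Vc^2\Phi_S$, with equality when $eF_S$ is constant. Minimizing $V(\Phi_S-1)c^2+(1-c)^2/(J_0-\nu)$ over $c$ proves (7). The minimum is attained at $c=v/(V(\Phi_S-1))$.

For (8), add the inequalities

$$\langle e,T_Se\rangle\ge2\langle e,h\rangle-\langle y,h\rangle,\qquad\langle k,\mathcal I^{-1}k\rangle\ge2\langle k,h\rangle-\langle h,\mathcal Ih\rangle,$$

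and use $e+k=1$. The minimizing $e$ satisfies $T_Se=\mathcal I^{-1}k$, so both are equalities at $y=e$. □

**Lemma 2.** *Let $W(e,n)=D^2\|e/(1-w)\|_{H^\infty}^2+\langle1-e,\mathcal I^{-1}(1-e)\rangle$. Then*

$$R(n)=\sup_{S\in\mathcal S}v(S,n)=\min_eW(e,n),$$

*and the minimum is attained by (3). The function $R$ is convex and lower semicontinuous.*

*Proof.* By the definition of $\mathcal S$, we have $v(S,n)\le W(e,n)$ for all $S$ and $e$. Let

$$S_*=\frac{(\lambda/|1-w|^2-1)_+}{J}.$$

Then $\int S_*|1-w|^2=D^2$ and $1+S_*J=|F|^2$. The truncations $\min\{S_*,j\}$ lie in $\mathcal S$, and their values (7) tend to $R(n)$ by monotone convergence.

The function $(1-w)F$ is outer with modulus $\max\{|1-w|,\sqrt\lambda\}$. So for $e$ in (3), the quotient $e/(1-w)$ lies in $H^\infty$ and attains its maximal modulus wherever $S_*>0$. Thus $W(e,n)$ equals the left side of (9) with $S=S_*$. Since $eF$ is constant and $e(q)$ is the minimizing value of $c$, the right side equals $R(n)$.

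Finally, (6) and (8) express $R$ as a supremum of affine functions of $n$. □

### A.2 Upper bounds in Theorem 1

Take $e,h,a,b$ from (3) and put $k=1-e$. Using $a-rb=n_2h$ and $s^2=2(1-r)$, one finds

$$n_1h+a-wb=\mathcal Ih=k,\qquad n_1P+\frac{\|a-b\|^2+s^2\langle a,b\rangle}{n_2}=\langle h,\mathcal Ih\rangle=\langle k,\mathcal I^{-1}k\rangle. \tag{10}$$

The fraction is omitted when $n_2=0$.

Write $\mu_t=\nabla f(x_t)$ and $\ell=e/(1-w)$. By the first identity in (10), $m_T-\mu_T$ is the sum of three terms:

- the drift $-\sum_{t=2}^T\ell_{T-t}(\mu_t-\mu_{t-1})$;
- the transient $\ell_{T-1}(g-\mu_1)+b_{T-1}(g-\mu_0)$;
- the batch noises, weighted as in (4).

The squared norms of the transient have expected sum $O(1)$. By Minkowski's inequality they do not affect the limiting risk. By Parseval's identity, the drift has time-averaged square at most $D^2\|\ell\|_{H^\infty}^2$ on every path.

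The noises of different steps are martingale differences, and the two batches of a step are conditionally independent. The refresh batches therefore contribute at most $n_1P$ per step. For one transport sample with noises $z$ at $x_t$ and $z'$ at $x_{t-1}$, the total contribution to all later errors is at most

$$\sum_{u\ge0}\|a_uz-b_uz'\|^2=\langle a,a-b\rangle\|z\|^2-\langle b,a-b\rangle\|z'\|^2+\langle a,b\rangle\|z-z'\|^2. \tag{11}$$

The expectation of $\|z'\|^2$ at step $t$ equals that of $\|z\|^2$ at step $t-1$. Summing over $t$, the transport batches contribute at most

$$\frac{\|a-b\|^2+s^2\langle a,b\rangle_+}{n_2}+O(1/N)$$

per step. On a prescribed path the drift is deterministic, so there is no cross term. By (10) and Lemma 2, the limiting risk is at most

$$R(n)+\frac{s^2(-\langle a,b\rangle)_+}{n_2},\qquad\text{where}\quad\langle a,b\rangle=\nu^2\Big(rG-\frac{1+r^2}2A_1\Big).$$

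Since $A_1\le G$, the extra term is at most $s^2n_2G/2\le s^2n_2P\le s^2R(n)$. This proves the upper bound in (c).

Now let $n$ be a minimizing design with $n_2>0$. By Lemma 2, it also minimizes $\langle k,\mathcal I^{-1}k\rangle$ over designs for this fixed $k$. The differential of that expression is $-P\,dn_1-2Q\,dn_2$. Moving budget from pairs to singles cannot decrease it, so $Q\ge P$. Hence $G-rA_1\ge(1-r^2)G$, that is, $A_1\le rG$. It follows that $\langle a,b\rangle\ge0$, and the extra term vanishes.

On a sample-dependent path, the separate bounds on drift and noise still hold, and the cross term costs at most a factor of two. Rounding adds fewer than three evaluations per step. Lastly, $W(e,cn)\le W(e,n)/c$ for $0<c<1$, which gives $R^*(B-3)\le\frac B{B-3}R^*(B)$. This proves the upper bounds in (b). □

## B Lower bounds

### B.1 Gaussian instances

Fix $S\in\mathcal S$, $y\in\ell^2$ and $h=T_Sy$. Fix also a stationary correlation sequence $(r_j)$ with $r_1\ge r$. Suppose a sample has been evaluated at the iterates with indices in $A$ by step $T$. Its *information at step $T$* is

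$$h_A^\top C_A^{-1}h_A,\qquad h_A=(h_{T-t})_{t\in A},\qquad C_A=(r_{t-t'})_{t,t'\in A}.$$

We only use sequences for which the relevant $C_A$ are nonsingular. Let $I_T$ be the sum of this quantity over all samples.

**Lemma 3.** *Suppose every estimator in a class satisfies $\mathbb E\sum_{T\le N}I_T\le N\bar I$ on every problem. Then the minimax risk of the class is at least $2h_0-\langle y,h\rangle-\bar I$.*

*Proof.* Fix $N$ and $\epsilon\in(0,1)$. We work in $\mathbb R^{1+d}$, with coordinates $(x^0,x^1,\dots,x^d)$ and path $x_t=(t\eta,0)$.

*The observations.* Let $\mu^1,\dots,\mu^d$ be independent centred stationary Gaussian sequences with spectral density $S$. Each sample consists of $d$ independent centred Gaussian sequences $z^i$ with covariance $(r_j)$. Its gradient at $x_t$ is

$$\Big(0,\ \tfrac{1-\epsilon}{\sqrt d}(\mu_t^i+z_t^i)_{i\le d}\Big). \tag{12}$$

*Bayes risk.* First fix the schedule and consider one coordinate, without the scale factor. Put $Y=\sum_{j\ge0}y_j\mu_{T-j}$. Then $\operatorname{Cov}(Y,\mu_{T-u})=h_u$ and $\operatorname{Var}Y=\langle y,h\rangle$.

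The posterior mean of $\mu_T$ is linear, say $\sum_uk_u\mu_{T-u}+Z$, where $Z$ is a linear combination of the noises. Cauchy–Schwarz gives $\langle k,h\rangle^2\le I_T\operatorname{Var}Z$. The posterior variance therefore satisfies

$$\operatorname{Var}\Big(\mu_T-\sum_uk_u\mu_{T-u}\Big)+\operatorname{Var}Z\ \ge\ \big[2(h_0-\langle k,h\rangle)-\langle y,h\rangle\big]+\big[2\langle k,h\rangle-I_T\big].$$

The right side equals $2h_0-\langle y,h\rangle-I_T$.

For an adaptive schedule, condition on the private randomness. Each query is a function of earlier observations, so the likelihood is the Gaussian likelihood of the realized schedule. The posterior variance is then that of the realized schedule. Averaging over $T$ and summing over coordinates, the Bayes risk is at least

$$(1-\epsilon)^2\big(2h_0-\langle y,h\rangle-\bar I\big).$$

*An admissible noise.* Choose a smooth nondecreasing step $\chi:[0,1]\to[0,1]$, equal to $0$ near $0$ and to $1$ near $1$, with $\chi'\le1+\epsilon$. For $t\in\mathbb Z$ and $\tau\in[0,1]$ set

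$$\tilde z^i((t+\tau)\eta)=(1-\epsilon)\big[(1-\chi(\tau))z^i_t+\chi(\tau)z^i_{t+1}\big].$$

In $L^2$, this process has norm at most $1-\epsilon$. Its derivative has norm at most $(1-\epsilon^2)\delta$, because $r_1\ge r$, and its second derivative is bounded.

Put $\psi(u)=d^{-1/4}\sin(d^{1/4}u)$ and

$$Z_\xi(x)=d^{-1/2}\sum_{i=1}^d\psi(x^i)\,\tilde z^i(x^0).$$

On the path, $\nabla Z_\xi$ is the noise in (12). Everywhere, independence of the coordinates gives $\mathbb E\|\nabla Z_\xi\|^2\le(1-\epsilon)^2+O(d^{-1/2})$.

For a unit vector $p$, the vector $\nabla^2Z_\xi\,p$ has components

$$d^{-1/2}\sum_i\big[\psi\,(\tilde z^i)''p^0+\psi'\,(\tilde z^i)'p^i\big]\qquad\text{and}\qquad d^{-1/2}\big[\psi'\,(\tilde z^i)'p^0+\psi''\,\tilde z^ip^i\big],\quad i\le d .$$

The terms $d^{-1/2}\psi'(\tilde z^i)'p^0$ have joint $L^2$ norm at most $(1-\epsilon^2)\delta$. The other three groups have norm $O(d^{-1/4})$. Integrating along segments shows that both noise conditions in (1) hold for large $d$.

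*An admissible objective.* Let $\bar g_t$ be the mean of (12) given $\mu$. Let $\mathcal E$ be the event that $\|\bar g_t-\bar g_{t-1}\|\le L\eta$ and $\|\bar g_t\|^2\le1+\int S$ along the whole path. By the law of large numbers, $\Pr(\mathcal E)\to1$ as $d\to\infty$.

Taylor et al. (2017) show that finitely many triples $(x_i,g_i,f_i)$ are interpolated by a function with $L$-Lipschitz gradient if and only if, for all $i,j$,

$$f_i\ge f_j+\tfrac12\langle g_i+g_j,x_i-x_j\rangle+\tfrac1{4L}\|g_i-g_j\|^2-\tfrac L4\|x_i-x_j\|^2 .$$

On $\mathcal E$, the triples $(x_t,\bar g_t,0)$ satisfy this condition, since the inner products vanish. If $f$ is an interpolant, then $f_\xi=f+Z_\xi$ is admissible and produces (12).

Finally, project the estimates onto the ball of squared radius $1+\int S$. This does not increase the error on $\mathcal E$. Off $\mathcal E$, the projected error contributes $o(1)$, because the $\bar g_t$ have bounded fourth moments. So the worst admissible risk is at least the Bayes risk minus $o(1)$. Let $d\to\infty$ and then $\epsilon\to0$. □

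### B.2 A noise under which no other pair helps

**Lemma 4.** *Let $h\in\ell^2$ with $h_0\ne0$, and put $M=2\max\{P,Q\}$. There is a correlation sequence with $r_1\ge r$ and $|r_j|<1$ for $j\ne0$ such that, for every $j\ge1$,*

$$\sum_{u\ge0}\frac{h_u^2+h_{u+j}^2-2r_jh_uh_{u+j}}{1-r_j^2}\le M. \tag{13}$$

*Proof.* Reflect $h$ and take its autocorrelation,

$$A_j=\sum_{u\in\mathbb Z}h_{|u|}h_{|u+j|}.$$

This sequence is positive semidefinite and agrees with the earlier definition of $A_1$. It satisfies $A_0=G<M$ and $|A_j|<G$ for $j\ne0$. Put $c=4M(M-G)>0$, set $r_0=1$, and define

$$r_j=\frac1{2M}\Big(A_j+\frac{A_1A_j+c}{\sqrt{A_1^2+c}}\Big)=:\alpha A_j+\beta\qquad(j\ne0).$$

Here $\alpha,\beta\ge0$. By Cauchy–Schwarz, for every real $A$,

$$|2M(\alpha A+\beta)-A|\le\sqrt{A^2+c}. \tag{14}$$

Since $G^2+c=(2M-G)^2$, inequality (14) gives $\alpha G+\beta\le1$, and $|r_j|<1$ for $j\ne0$. Hence

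$$r_j=\alpha A_j+\beta+(1-\alpha G-\beta)\mathbf 1_{j=0}$$

is a sum of three positive semidefinite sequences, so it is a correlation sequence.

For $|\rho|<1$, completing the square shows that

$$\frac{G-\rho A_j}{1-\rho^2}\le M\iff|2M\rho-A_j|\le\sqrt{A_j^2+c}. \tag{15}$$

By (14), this holds at $\rho=r_j$. It also holds at $j=1$ and $\rho=r$, where the left side is $2Q$. Therefore

$$r\le\frac{A_1+\sqrt{A_1^2+c}}{2M}=r_1 .$$

It remains to prove (13). Extend its summand to $u\in\mathbb Z$ using the reflected sequence. The summand is nonnegative and invariant under $u\mapsto-u-j$, which maps $\{u\ge0\}$ to the disjoint set $\{u\le-j\}$. So the sum in (13) is at most half the sum over $\mathbb Z$. That half equals $(G-r_jA_j)/(1-r_j^2)$, which is at most $M$ by (15). □

### B.3 Lower bounds in Theorem 1

Use the noise of Lemma 4. Summed over all steps $T$, a sample evaluated once has information at most $P\le M/2$. A sample evaluated at two iterates in the same step has information at most $M$, by (13). Lemma 3 with $\bar I=BM/2$ gives

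$$\mathfrak M_2(B)\ge2h_0-\langle y,h\rangle-B\max\{P,Q\}=\min_n\big\{2h_0-\langle y,h\rangle-\langle h,\mathcal Ih\rangle\big\}.$$

If $h_0=0$, the right side is nonpositive and the bound is trivial.

Fan's (1953) theorem allows the exchange of $\min_n$ and a supremum over a convex set. It requires that $n$ range over a compact convex set, and that the function be convex and lower semicontinuous in $n$ and concave in the other variable. We apply it first to $y$, using (8), and then to $S$. The function $v$ is concave in $S$ because it is a minimum of affine functions. With Lemma 2,

$$\mathfrak M_2(B)\ge\sup_S\min_nv(S,n)=\min_n\sup_Sv(S,n)=R^*(B).$$

This proves (a). For the lower bound in (c), take $r_j=r^{|j|}$. The fixed design has $\bar I=\langle h,\mathcal Ih\rangle$, so Lemmas 1–3 give the bound $R(n)$. □

## C Proof of Theorem 2

**The limit.** Fix $\varphi>0$ and put $\bar n=n_1+n_2=B(2-\varphi)/2$. From $J_0q=\nu r$ and $J_0(1-q)^2=\bar n+\nu(1-r)^2$ we obtain, as $s\to0$,

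$$1-q\sim s\sqrt{\bar n/n_2},\qquad J_0-\nu\sim\frac{\sqrt{\bar nn_2}}s,\qquad J_0(1-q^2)\sim\frac{2\sqrt{\bar nn_2}}s .$$

Substitute $\lambda=x^2(1-q)^2$ and $w=e^{i(1-q)t}$. Then $J\sim\bar n(1+t^2)$. By dominated convergence, locally uniformly in $x>0$,

$$\int\frac{(\lambda-|1-w|^2)_+}J\sim\frac{(1-q)^3}{\pi\bar n}\int_0^x\frac{x^2-t^2}{1+t^2}\,dt=\frac{(1-q)^3m(x)}{\pi\bar n},$$

$$\log\Phi\to\frac4\pi\int_0^x\frac{\log(x/t)}{1+t^2}\,dt=2y(x).$$

Since $m$ is strictly increasing, the solution $x$ converges to the one in (5). Formula (2) then gives $BR/s\to\mathcal R(\Lambda,\varphi)$.

For $\varphi=0$ we have $q=0$, $D^2\sim2\lambda^{3/2}/(3\pi B)$ and $BR=1-1/\Phi\sim2\sqrt\lambda/\pi$. These give the stated value of $\mathcal R(\Lambda,0)$, which is also the limit of (5) as $\varphi\to0$.

The functions $BR/s$ are convex in $\varphi$ and converge pointwise on $[0,1]$ to a continuous function. Hence the convergence is uniform and the limit is convex.

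**The minimizer.** Since $m'(x)=2x\arctan x$, we have $\theta=d\log\tanh y/d\log m$. Differentiating (5),

$$\partial_\varphi\log\mathcal R=\frac{(3-\varphi)\theta(x)-(1-\varphi)}{\varphi(2-\varphi)}. \tag{16}$$

This is positive at $\varphi=1$. The function $\mathcal R(\Lambda,\cdot)$ is analytic on $(0,1]$, so it is not constant on any interval. Its minimizer is therefore unique and smaller than one.

Put $c_*=\frac1{15}+\frac2{\pi^2}$. As $x\to0$,

$$m(x)=\tfrac23x^3\big(1-\tfrac15x^2+O(x^4)\big),\qquad y(x)=\tfrac2\pi x\big(1-\tfrac19x^2+O(x^4)\big),$$

which gives $\theta(x)=\frac13-\frac49c_*x^2+O(x^4)$. By (5), $x^2\sim(3\pi\Lambda/2)^{2/3}\varphi/2$ as $\varphi\to0$. So (16) tends to

$$\tfrac13\big(1-c_*(3\pi\Lambda/2)^{2/3}\big).$$

By convexity, $\varphi^*=0$ exactly when this is nonnegative, that is, when $\Lambda\le\Lambda_c$. Otherwise $\varphi^*$ is the zero of (16). This proves (b) and the first claim of (a).

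The optimal error equals $(\sigma^2L^2/\delta^2)\min_\varphi\mathcal R(\Lambda,\varphi)/\Lambda$. We have $\partial\log\mathcal R/\partial\log\Lambda=\theta$ for $\varphi>0$, and this derivative is $1/3$ for $\varphi=0$. Moreover $\theta\le1/2$, because $m\le x^2\arctan x$ and $\sinh2y\ge\frac4\pi\arctan x$. The optimal error is therefore strictly decreasing in $\Lambda$. At the threshold,

$$\frac{\mathcal R(\Lambda_c,0)}{\Lambda_c}=3c_*=\frac15+\frac6{\pi^2},$$

which completes (a).

As $\Lambda\to\infty$, the convex functions $\mathcal R(\Lambda,\cdot)$ converge on $(0,1]$ to $2/\sqrt{\varphi(2-\varphi)}$. This limit is strictly decreasing, so $\varphi^*\to1$, and (5) gives $\mathcal R(\Lambda,\varphi^*)\to2$. □

## D Proof of Theorem 3

**(a)** Take $S$ proportional to $|1-\kappa w|^{-4}$, normalized so that $\int S=L^2/\delta^2$. Its lag-one correlation is $2\kappa/(1+\kappa^2)=r$. Hence $\int S|1-w|^2=s^2L^2/\delta^2=D^2$, and $S\in\mathcal S$.

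Let $y$ be a multiple of $1-\kappa w$. Then $Sy$ is a multiple of $(1-\kappa w)^{-1}(1-\kappa\bar w)^{-2}$. Reading off its nonnegative Fourier coefficients gives

$$h_u=h_0\kappa^u,\qquad\langle y,h\rangle=h_0^2(1+\kappa^2)\,\delta^2/L^2 .$$

For the noise take $r_j=2\kappa^{j}/(1+\kappa^{2j})$, so that $r_1=r$. For any finite set $A$ of indices, put $p_t=\kappa^{T-t}$. Then

$$(C_A)_{tt'}=\frac{2p_tp_{t'}}{p_t^2+p_{t'}^2}=2p_tp_{t'}\int_0^\infty e^{-(p_t^2+p_{t'}^2)\tau}\,d\tau .$$

This is the Gram matrix of linearly independent functions, so it is positive definite. With $X=\operatorname{diag}(p_t^2)$ we have $XC_A+C_AX=2pp^\top$. Multiplying by $C_A^{-1}$ and taking traces gives a classical identity for Cauchy matrices,

$$p^\top C_A^{-1}p=\sum_{t\in A}p_t^2 .$$

So each evaluation contributes at most $h_0^2/(1-\kappa^2)$ to $\sum_TI_T$, whatever the pattern of reuse. Lemma 3 yields

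$$\mathfrak M(B)\ge2h_0-h_0^2\Big[(1+\kappa^2)\frac{\delta^2}{L^2}+\frac B{1-\kappa^2}\Big].$$

Maximizing over $h_0$ proves (a).

**(c)** Let $g_t$ be the average gradient of the $t$-th batch of size $B/2$. MVR starts from $M_1=g_1(x_1)$ and sets

$$M_t=g_t(x_t)+\kappa\big(M_{t-1}-g_t(x_{t-1})\big).$$

At each step its error is multiplied by $\kappa$ and receives a martingale difference, the batch average of $z-\kappa z'$. As in (11), the second moments of $z-\kappa z'$ have time average at most $(1-\kappa)^2+\kappa s^2+O(1/N)$. The limiting risk is therefore at most

$$\frac2B\cdot\frac{1+\kappa^2-2\kappa r}{1-\kappa^2}=\frac2B\cdot\frac{1-\kappa^2}{1+\kappa^2}=\frac{2\sqrt{1-r^2}}B\le\frac{2s}B .$$

The ratio of $2\sqrt{1-r^2}/B$ to the bound in (a) is

$$\frac2{1+\kappa^2}\Big(1+\frac{(1-\kappa^4)\delta^2}{BL^2}\Big).$$

Here $2/(1+\kappa^2)=1+\sqrt{1-r^2}\le1+s$ and $1-\kappa^4\le4s$. Since $s\delta^2/(BL^2)=1/\Lambda$, the ratio is at most $(1+s)(1+4/\Lambda)$.

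**(b)** The lower bound follows from (a) as $L\to\infty$. For the upper bound, evaluate $g_{t+1}(x_t)$ at step $t$, one step earlier than MVR does, and output

$$m_t=\tfrac{1+\kappa^2}2M_t+\tfrac{1-\kappa^2}2\,g_{t+1}(x_t).$$

This is Patterson's half-replacement design, and it uses $B$ evaluations per step. On a prescribed path the two terms are independent and unbiased. By (c), the limiting risk is at most

$$\Big(\frac{1+\kappa^2}2\Big)^2\frac2B\cdot\frac{1-\kappa^2}{1+\kappa^2}+\Big(\frac{1-\kappa^2}2\Big)^2\frac2B=\frac{1-\kappa^2}B .\qquad\square$$

## E Scope and limitations

The lower bounds apply to tracking guarantees that hold uniformly over paths and dimensions, with Euclidean error and queries at visited iterates. They do not exclude gains from extrapolated queries, higher-order smoothness or the particular path an optimizer takes. The optimal filter (4) uses the problem constants and the full gradient history.

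If a sample may be evaluated three or more times, or across steps, we determine the constant only when $L$ is unrestricted, or when $s\to0$ and $\Lambda\to\infty$. Its value at finite $\Lambda$ remains open.
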